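# Deep equilibrium estimators for continuous latent variables without small weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinearly parameterised exponential family PCA, the maximum a-posteriori (MAP) estimate of a latent is a fixed point of a deep equilibrium layer. Tsuchida and Ong proved that this fixed point is unique when the weights have small spectral norm. We first replace their hypothesis by the exact condition for uniqueness at every bias. We then show that, for observations drawn from the model, the norm can be replaced by the largest leverage $h$ of a row of the weight matrix. With $l$ latents and under regularity conditions, the layer has a single, globally attracting fixed point with high probability once $h\sqrt l$ and the shrinkage due to the prior are small. The objective need not be convex. For well-conditioned weights with $d$ comparable rows the requirement is $d\gg l^{3/2}$, and the exponent $3/2$ is optimal. For hierarchical Gaussian latents with a leaky nonlinearity, a layerwise condition gives uniqueness and a Hessian bound at any depth.

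## 1 Introduction

A deep equilibrium (DEQ) layer returns a solution of an equation $z=f(z)$ (Bai et al., 2019). If there are several solutions, the output depends on the solver. Uniqueness is usually enforced by constraining the weights so that $f$ contracts or $z-f(z)$ is monotone.

Tsuchida and Ong (2022) derived a DEQ layer from a latent variable model and named it Principal Equilibrium Dimensions (PED). Their main theorem says that, under a spectral constraint, the layer has one fixed point and this point is the MAP estimate. The constraint asks the prior to outweigh all negative curvature in the likelihood. It therefore becomes harder to meet as more coordinates are observed, although additional observations ought to make estimation easier. We obtain a guarantee that improves with the number of observed coordinates.

**Contributions.**

- We characterise the weights for which PED is well-posed at every bias. This strictly contains the earlier theorem (Theorem 1).
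- Our main result proves well-posedness on data drawn from the model, for deterministic weights of arbitrarily large norm (Theorem 2).
- We show that its leverage condition has the optimal order (Theorem 3).
- We extend it to deep PED, where the nature of the fixed points was left open (Theorem 4).

## 2 Background and notation

**Exponential families.** Fix a minimal regular scalar exponential family with sufficient statistic $T$ and log partition function $A$ on an open interval $\mathbb F$. Then $A$ is analytic and $A''>0$. By the Gaussian family we mean $T(y)=y$ and $A(r)=r^2/2$. For a nonlinearity $R:\mathbb R\to\mathbb F$, put $\rho=R'$, $\mu=A'\circ R$ and $\sigma=\rho\mu$. Scalar functions act entrywise, and $\odot$ is the entrywise product.

**Matrices and leverage.** The weights $W\in\mathbb R^{d\times l}$ are nonzero and have rows $w_i^\top$. The bias is $B\in\mathbb R^d$, and $\lambda>0$ is the prior precision. Define
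$$G=\lambda I+W^\top W,\qquad h_i=w_i^\top G^{-1}w_i,\qquad h=\max_i h_i .$$
The leverages satisfy $h<1$ and $\sum_i h_i\le l$, however large $W$ is. We write $\|u\|$ for the Euclidean norm and $\|u\|_G^2=u^\top Gu$.

**PED layers.** Given a latent $z$, the coordinates $y_i$ of an observation $Y$ are independent with canonical parameters $R(w_i^\top z+B_i)$. Under the prior $\mathcal N(0,\lambda^{-1}I)$, the negative log posterior is, up to a constant,
$$F(z)=\frac\lambda2\|z\|^2+\sum_{i=1}^d\psi_i(w_i^\top z+B_i),\qquad \psi_i=A\circ R-T(y_i)R .$$
The PED layer is
$$f(z)=\frac1\lambda W^\top\big(T(Y)\odot\rho(Wz+B)-\sigma(Wz+B)\big)=z-\frac1\lambda\nabla F(z).$$
We call it *well-posed* if it has exactly one fixed point and this point is the global minimiser of $F$. Let
$$k_i=\sup_\eta\big(T(y_i)\rho'(\eta)-\sigma'(\eta)\big)=-\inf_\eta\psi_i''(\eta).$$
Theorem 1 of Tsuchida and Ong (2022) gives well-posedness when
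$$\big(\max_i k_i\big)\,\|W^\top W\|_2<\lambda. \tag{1}$$

## 3 Well-posedness of PED

### 3.1 MAP estimation at every bias

We begin with how far (1) can be relaxed when nothing ties the parameters to the observation.

**Theorem 1.** *Let $R$ be $C^2$, let every $k_i$ be finite, and put $Q=\lambda I-W^\top\operatorname{diag}(k_1,\dots,k_d)W$.*

1. *If $Q\succ0$, the layer is well-posed for every $B$.*
2. *If $R$ is real analytic and each $\psi_i$ is bounded below, the layer is well-posed for every $B$ if and only if $Q\succeq0$.*

Appendix C contains the proofs of Theorems 1 to 3. The functions $\psi_i$ are bounded below for the Gaussian family and for every discrete family.

Condition (1) implies $Q\succ0$, but the converse fails. For $l=1$ and $w_i=1$, the two conditions read $d\max_ik_i<\lambda$ and $\sum_ik_i<\lambda$. The joint MAP part of the earlier theorem also carries over. If the layer is well-posed for every observation and every $(W,B)$ in the support of the parameter prior, then minimising first over the latents replaces them by the fixed points.

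### 3.2 MAP estimation on data from the model

**Setup.** By Theorem 1, further progress must use a relation between the parameters and the observation. Fix $W$, $B$ and a latent $z_0$, and draw $Y$ from the model at $z_0$. Define
$$\gamma(t)=\min(t^2,|t|),\qquad \Gamma(u)=\lambda\|u\|^2+\sum_i\gamma(w_i^\top u).$$
Call $W$ *two-sided* if
$$\lambda\|u\|^2+\sum_{i:\,w_i^\top u>0}\gamma(w_i^\top u)\ge\tfrac14\Gamma(u)\quad\text{for all }u .$$
This holds if the rows come in pairs $\pm w$. It also holds with high probability when the rows of any matrix with small $h^2l$ are given independent random signs (Appendix B).

**Assumption 1.** *$R$ is $C^3$, $\rho$ has no zeros, and $\rho,\rho',\rho''$ are bounded. In addition, one of the following holds.*

- *(a) The family is Gaussian and $\inf|\rho|>0$.*
- *(b) $\|Wz_0+B\|_\infty\le M$, and $\rho$ has nonzero limits at both $\pm\infty$.*
- *(c) $\|Wz_0+B\|_\infty\le M$, $\rho$ has limits at $\pm\infty$ of which one is nonzero, and $W$ is two-sided.*

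Cases (a) and (b) cover smooth leaky ReLUs. Case (c) covers every smooth nonlinear $R$ in Table 1 of Tsuchida and Ong (2022). Cases (b) and (c) allow any exponential family.

**Results.** The quantity that replaces the spectral norm is
$$\Delta=h^2l+h\lambda^2z_0^\top G^{-1}z_0 .$$
Its second term measures how far the prior pulls the preactivations from their true values.

**Theorem 2.** *Suppose Assumption 1 holds. There are $c,C,m>0$, depending only on $A,R,M$ (only on $R$ in case (a)), such that with probability at least $1-C\exp(-c\Delta^{-1/10})$:*

1. *the layer is well-posed, with fixed point $z^*$;*
2. *$\nabla^2F(z^*)\succeq mG$;*
3. *every solution of $\dot z=f(z)-z$ satisfies $\|z(t)-z^*\|\le e^{-mt}\|z(0)-z^*\|$ for $t\ge0$.*

Part 2 justifies implicit differentiation through the layer. A dataset is handled by a union bound over its observations.

To read $\Delta$ in terms of dimensions, call $W$ *$\alpha$-regular*, for $0<\alpha\le1$, if
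$$\max_i\|w_i\|^2\le\lambda/\alpha,\qquad W^\top W\succeq\alpha\lambda(d/l)I .$$
Then $h\le l/(\alpha^2d)$. If also $\lambda\|z_0\|^2\le l/\alpha$, which is the scale of a draw from the prior, then
$$\Delta\le2\alpha^{-4}\,l^3/d^2. \tag{2}$$
Thus $d\gg l^{3/2}$ suffices. In this regime the ratio $\|W^\top W\|_2/\lambda$, which (1) restricts, tends to infinity.

### 3.3 The exponent is optimal

**Theorem 3.** *Fix $\lambda>0$, the Gaussian family, and any non-affine $R$ satisfying Assumption 1(a). There are $\alpha,M,c_*>0$ with the following property. For every large $l$ there exist an $\alpha$-regular $W$ with $d\sim c_*l^{3/2}$ rows and a bias with $\|B\|_\infty\le M$ such that, for data drawn at $z_0=0$, the layer has at least three fixed points with probability tending to one.*

By (2), $\Delta=h^2l$ stays bounded in these examples. Hence $\Delta\to0$ guarantees well-posedness with probability tending to one, while $\Delta=O(1)$ does not.

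In the construction, each of $l-1$ latent coordinates is estimated with a small second-order bias. These biases add up and push the remaining coordinate into a region of negative curvature.

### 3.4 Deep PED

After rescaling each latent to unit conditional variance, the hierarchical model of Tsuchida and Ong (2022) is
$$Z_L=\xi_{L+1},\qquad Z_{k-1}=R(W_kZ_k+B_k)+\xi_k\quad(1\le k\le L),\qquad Y=Z_0 .$$
Here $W_k\in\mathbb R^{d_{k-1}\times d_k}$, and the $\xi_k$ are independent standard Gaussian vectors. With $z_0=Y$ held fixed, the negative log posterior of $z=(z_1,\dots,z_L)$ is
$$E(z)=\frac12\|z_L\|^2+\frac12\sum_{k=1}^L\|z_{k-1}-R(W_kz_k+B_k)\|^2,$$
and deep PED is the map $z\mapsto z-\nabla E(z)$. The earlier paper leaves open how to bound the eigenvalues of $\nabla^2E$ at the fixed points.

Let $G_k=I+W_k^\top W_k$. Let $\bar h_k$ be the larger of $\|G_k^{-1}\|_2$ and the maximal leverage of $W_k$ with $\lambda=1$. Put $\Delta_k=\bar h_k^2d_k$.

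**Theorem 4.** *Let $R$ satisfy Assumption 1(a), let the weights and biases be arbitrary, and draw $Y$ from the hierarchical model. There are $c,C,m>0$, depending only on $R$, such that the following holds with probability at least $1-C\sum_k\exp(-c\Delta_k^{-1/10})$. Deep PED has exactly one fixed point $z^*$, this point is the global minimiser of $E$, and*
$$\nabla^2E(z^*)\succeq m\operatorname{diag}(G_1,\dots,G_L).$$

Appendix D contains the proof. For $\alpha$-regular weights, $\Delta_k\le\alpha^{-4}d_k^3/d_{k-1}^2$. The case $L=1$ is a version of Theorem 2 in which the latent is drawn from its prior.

### 3.5 Related work and other considerations

**Well-posed DEQs.** General criteria use monotonicity (Winston and Kolter, 2020; Revay et al., 2020), non-Euclidean contraction (El Ghaoui et al., 2021; Jafarpour et al., 2021), or positivity and subhomogeneity (Sittoni and Tudisco, 2024). They do not use how the input was generated. Part 1 of Theorem 1 is the usual monotonicity argument. Theorem 2 applies where contraction and monotonicity both fail (§4).

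**Random designs.** For related nonconvex regression problems, Mei et al. (2018) prove uniqueness of the local minimum in a ball when the rows are i.i.d. sub-Gaussian and $d\gtrsim l\log l$. Montanari and Saeed (2026) treat Gaussian rows with $d$ proportional to $l$. These results need fewer rows than (2), but they need random weights. Theorem 3 shows that no near-linear bound holds for all well-conditioned deterministic weights.

**Small leverage.** Leverage conditions and the accumulation of second-order bias go back to Huber (1973). Mammen (1989) expands M-estimators in linear models when $hd^{1/3}(\log d)^{2/3}\to0$, which is the scale $d\approx l^{3/2}$ up to a logarithm. Our Lemma 4 is an expansion of this kind, and Theorem 3 uses the incidental parameter effect of Neyman and Scott (1948). To our knowledge, it is new that this scale decides global uniqueness of the stationary point.

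**Covering arguments.** Lemma 1 follows the iterated covering method of Jambulapati et al. (2023). Lemma 2 adapts the level-set method of Bourgain et al. (1989).

## 4 Illustration on a 1D latent space

Take the Gaussian family with $R(\eta)=2\eta+\log\cosh\eta$, $l=\lambda=1$, $w_i=1$, $B_i=3$ and $z_0=0$. If $\bar y$ is the mean of the observed coordinates, then
$$F''(-3)=1+d(4-\bar y).$$
Since $\bar y\sim\mathcal N(R(3),1/d)$ and $R(3)>8$, we have $f'(-3)>4d$ with probability tending to one. So $F$ is not convex, $f$ is not a contraction, and $z-f(z)$ is not monotone. By Theorem 1, some other bias makes the layer ill-posed for the same $W$ and $Y$.

Nevertheless $\Delta=(1+d)^{-2}$. By Theorem 2, the layer with the true bias is well-posed with probability at least $1-C\exp(-cd^{1/5})$.

## 5 Discussion and conclusion

Well-posedness of PED at every bias is decided by one matrix inequality. On data from the model, small leverage suffices, and the threshold $h\asymp l^{-1/2}$ cannot be improved in general.

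Theorems 2 and 4 concern the parameters that generated the data and are not uniform along a training trajectory. They do not cover the unsmoothed ReLU. Optimality is proved for the shallow Gaussian model, and we have not optimised the exponent $1/10$.

## Appendix A: Exponential family calculations

Constants $c,C>0$ may change from line to line and depend only on $A,R,M$. They do not depend on the small parameters $\theta,\varepsilon,\delta$ until those have been fixed. Lemmas 1 to 4 use $h$ only through $h_i\le h<1$, so they remain true with any such upper bound in its place.

Suppose Assumption 1 holds. Put $\eta^0=Wz_0+B$ and
$$\xi_i=T(y_i)-\mu(\eta_i^0),\qquad r_i(t)=\rho(\eta_i^0+t),\qquad g_i(t)=r_i(t)\big(\mu(\eta_i^0+t)-\mu(\eta_i^0)\big).$$
Then
$$\psi_i'(\eta_i^0+t)=g_i(t)-\xi_ir_i(t). \tag{3}$$

**The noise.** The $\xi_i$ are independent and centred, with $\mathbb Ee^{|\xi_i|/C}\le2$. In case (a) they are standard Gaussian. Otherwise, $\log\mathbb Ee^{s\xi_i}=A(r+s)-A(r)-sA'(r)$ for some $r$ in the compact set $R([-M,M])\subset\mathbb F$, and this is uniformly bounded for small $|s|$.

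**The mean.** Since $\mu'=(A''\circ R)\rho$, the number $g_i(t)$ has the sign of $t$. Moreover,
$$g_i(0)=0,\qquad c\le g_i'(0)\le C,\qquad |g_i''|\le C\ \text{ on }[-1,1].$$
These bounds follow from those on $\rho$ in case (a), and from compactness otherwise. Fix $t_0\in(0,1]$ with $g_i'\ge c$ on $[-t_0,t_0]$ for all $i$.

Call $t\ne0$ *active* if $|\rho|$ is bounded away from zero near $\operatorname{sgn}(t)\infty$. For active $t$ with $|t|\ge t_0/4$, monotonicity of $\mu$ gives $|g_i(t)|\ge c$. In case (a) we have $|g_i(t)|\ge c|t|$ for all $t$.

Let $|a|\le\theta\le t_0/4$ and $D_i(a,t)=t\,(g_i(a+t)-g_i(a))$. If $|t|\le t_0/2$, then $D_i\ge ct^2$. If $|t|>t_0/2$, then $a+t$ has the sign of $t$, $|a+t|\ge|t|/2$, and $|tg_i(a)|\le C\theta\gamma(t)$. Hence always
$$D_i(a,t)\ge\big(c\,\mathbf 1\{t\text{ active}\}-C\theta\big)\gamma(t),$$
and in case (a), $D_i(a,t)\ge(c-C\theta)t^2$.

Let $\Omega(u)=\|u\|_G^2$ in case (a) and $\Omega(u)=\Gamma(u)$ otherwise, so that $\Omega\ge\Gamma$. Sum over $i$, using two-sidedness at $u$ or $-u$ in case (c). We obtain $m>0$ such that, for all sufficiently small $\theta$,
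$$\lambda\|u\|^2+\sum_iD_i(a_i,w_i^\top u)\ge3m\,\Omega(u)\qquad\text{for all }u\text{ and all }\|a\|_\infty\le\theta. \tag{4}$$

## Appendix B: Uniform control of the noise

Constants in this appendix are absolute. The definition of $G$ gives
$$\|Wu\|_\infty\le\sqrt h\,\|u\|_G,\qquad\|W^\top e\|_{G^{-1}}\le\|e\|. \tag{5}$$
Since $t^2=\max(1,|t|)\gamma(t)$, we have
$$\|u\|_G^2\le\max(1,\|Wu\|_\infty)\,\Gamma(u),\qquad\text{and so}\qquad\gamma(\|Wu\|_\infty)\le\gamma(\sqrt h\|u\|_G)\le h\Gamma(u). \tag{6}$$
The corresponding scalar inequalities for $\gamma$ give, for $s>0$,
$$\gamma(s)\Gamma(u/s)\le\Gamma(u),\qquad\Gamma(u-u')\le4\Gamma(u)+4\Gamma(u'). \tag{7}$$
Put $\Lambda=\log(2l/h)$ and $\mathcal T_r=\{Wu:\Gamma(u)\le r\}$.

**Lemma 1.** *For $r\ge1$ and $0<\delta\le1$, the set $\mathcal T_r$ can be covered by $\mathcal N$ balls of $\ell_\infty$ radius $\delta$, where*
$$\log\mathcal N\le C\min\{h\Lambda r/\delta^2,\ l\log(3r/\delta)\}.$$

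*Proof.* By (6), $\mathcal T_r$ lies in the $\ell_\infty$ ball of radius $r$ in a subspace of dimension at most $l$. The volume bound $(1+2r/\delta)^l$ gives the second estimate.

For the first, we use the dual Sudakov inequality (Ledoux and Talagrand, 1991, (3.15)). For a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $g$, it states that a Euclidean ball of radius $a$ can be covered by at most $\exp(Ca^2(\mathbb E\|g\|_*)^2/b^2)$ seminorm balls of radius $b$.

Take $\|x\|_*=\|WG^{-1/2}x\|_\infty$. The coordinates of $WG^{-1/2}g$ have variances $h_i$. With $p=2+\log(l/h)$,
$$\mathbb E\|g\|_*\le\sqrt p\Big(\sum_ih_i^{p/2}\Big)^{1/p}\le\sqrt{ph}\,(l/h)^{1/p}\le C\sqrt{h\Lambda}.$$
By (6) and (7), a subset of $\mathcal T_r$ of $\ell_\infty$ diameter at most $D$ lies in the image under $W$ of a $G$-ball of squared radius $8r\max(1,D)$. It therefore splits into at most $\exp(Ch\Lambda r(D^{-2}+D^{-1}))$ sets of diameter at most $D/2$.

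Apply this successively with $D=2^j\delta$, starting from some $D\ge2r$ and ending at $j=1$. The exponents sum to at most $Ch\Lambda r/\delta^2$. ∎

**Lemma 2.** *Let $\zeta_i$ be independent and centred with $\mathbb Ee^{|\zeta_i|}\le2$. Let $0<\delta\le1/4$ and $h\Lambda^2\le\delta^4$. With probability at least $1-5e^{-\delta^2/h}$,*
$$\Big|\sum_i\zeta_i\phi(w_i^\top u)\Big|\le C\delta\,\Gamma(u)$$
*for all $u$ and all Lipschitz $\phi$ with $\phi(0)=0$ and $|\phi'(t)|\le\gamma'(|t|)$ almost everywhere.*

*Proof.* For a fixed index set $S$ and $x>0$, Bernstein's inequality and the exponential Markov inequality give
$$\Big|\sum_{i\in S}\zeta_i\Big|\le\delta|S|+Cx/\delta,\qquad\sum_{i\in S}|\zeta_i|\le|S|+x, \tag{8}$$
with failure probabilities at most $2e^{-x}$ and $e^{-x}$.

For each integer $k\ge0$, let $\mathcal C_k$ be the set of centres of the cover of $\mathcal T_{2^k}$ from Lemma 1. Put $x_k=\log|\mathcal C_k|+k+\delta^2/h$. For $p\in\mathcal C_k$, let
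$$S_p=\{i:p_i>1+\delta\},\qquad S_p'=\{i:|p_i-1|\le\delta\}.$$
Apply the first part of (8) to $S_p$ and the second to $S_p'$, with $x=x_k$. The total failure probability is at most $3\sum_ke^{-k-\delta^2/h}\le5e^{-\delta^2/h}$. Assume that none of these bounds fails.

Fix $u$, put $t=Wu$, and let $0<s<\|t\|_\infty$. By (6), $y=\gamma(s)/\Gamma(u)$ lies in $(0,h]$. Choose $k$ with $1/y\le2^k\le2/y$. By (7), $t/s\in\mathcal T_{2^k}$, so $t/s$ is within $\delta$ of some $p\in\mathcal C_k$. Then $S_p\subseteq\{i:t_i>s\}\subseteq S_p\cup S_p'$, and hence
$$\Big|\sum_{i:\,t_i>s}\zeta_i\Big|\le\delta\,\#\{i:t_i>s\}+\#\{i:|t_i/s-1|\le2\delta\}+\frac C\delta X(y), \tag{9}$$
where
$$X(y)=\min\Big\{\frac{h\Lambda}{\delta^2y},\ l\log\frac6{\delta y}\Big\}+\log\frac2y+\frac{\delta^2}h .$$

Integrate (9) against $\gamma'(s)\,ds$ over $(0,\|t\|_\infty)$. The first term contributes at most $\delta\Gamma(u)$. The second contributes at most
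$$\sum_{i:\,t_i>0}\Big[\gamma\Big(\frac{t_i}{1-2\delta}\Big)-\gamma\Big(\frac{t_i}{1+2\delta}\Big)\Big]\le\big[(1-2\delta)^{-2}-(1+2\delta)^{-2}\big]\Gamma(u)\le C\delta\,\Gamma(u).$$
The third contributes at most $C\delta^{-1}\Gamma(u)\int_0^hX(y)\,dy$. Use the second entry of the minimum on $(0,h/l)$ and the first on $(h/l,h)$. This gives
$$\int_0^hX(y)\,dy\le C\delta^{-2}h\Lambda^2+\delta^2\le C\delta^2 .$$
Since
$$\sum_{i:\,t_i>0}\zeta_i\phi(t_i)=\int_0^{\|t\|_\infty}\phi'(s)\sum_{i:\,t_i>s}\zeta_i\,ds,$$
the positive coordinates contribute at most $C\delta\Gamma(u)$. For the negative coordinates, apply the same bound to $-u$ and $\phi(-\,\cdot)$. ∎

If $h^2l\le1$, then $h\Lambda^2\le h\log^2(2/h^3)$. So for fixed $\delta$, the hypothesis of Lemma 2 holds once $h^2l$ is small enough.

**Random signs.** Multiply row $i$ by an independent uniform sign $s_i$. This leaves $h$ and $\Gamma$ unchanged, and
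$$\sum_{i:\,s_it_i>0}\gamma(t_i)=\frac12\sum_i\gamma(t_i)+\sum_i\frac{s_i}2\operatorname{sgn}(t_i)\gamma(t_i).$$
When $h^2l$ is small, Lemma 2 bounds the last sum by $\Gamma(u)/4$ in absolute value, with probability at least $1-5e^{-c/h}$. The resulting matrix is then two-sided.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

We have $\nabla^2F\succeq Q$ everywhere. If $Q\succ0$, then $F$ is strongly convex, which proves part 1.

In part 2, $F$ is coercive and analytic. If $Q\succeq0$, it is convex, so its stationary points are its global minimisers, and at least one exists. Two distinct minimisers would make $F$ constant on a segment, hence on a line by analyticity. This contradicts coercivity.

If $Q\not\succeq0$, choose each $\eta_i$ with $\psi_i''(\eta_i)$ so close to $-k_i$ that $\lambda I+\sum_i\psi_i''(\eta_i)w_iw_i^\top$ has a negative eigenvalue. Set
$$z=-\lambda^{-1}\sum_i\psi_i'(\eta_i)w_i,\qquad B=\eta-Wz .$$
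For this bias, $z$ is a fixed point that is not a local minimiser. A global minimiser is a second fixed point. ∎

### C.2 Proof of Theorem 2

We first show that $\nabla F$ is monotone along every ray that starts near the true preactivations. We then find a fixed point in that region.

**Lemma 3.** *There are $\theta,m,c,C>0$ such that, if $h^2l\le c$, then with probability at least $1-Ce^{-c/h}$,*
$$\langle\nabla F(z+u)-\nabla F(z),u\rangle\ge m\,\Omega(u)$$
*for all $u\in\mathbb R^l$ and all $z$ with $\|W(z-z_0)\|_\infty\le\theta$.*

*Proof.* Put $a=W(z-z_0)$ and $t=Wu$. By (3) and (4), the left side is at least
$$3m\,\Omega(u)-\sum_i\xi_i\,n_i(a_i,t_i)\,\gamma(t_i),$$
where, for scalars $a$ and $t$,
$$n_i(a,t)=\begin{cases}\int_0^1r_i'(a+st)\,ds,&|t|\le1,\\ \operatorname{sgn}(t)\,\big(r_i(a+t)-r_i(a)\big),&|t|\ge1.\end{cases}$$
The functions $n_i$ are bounded by $C$ and are $C$-Lipschitz.

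For $K\ge1$, take a grid $-K=s_1<\dots<s_J=K$ of mesh at most $\theta$. Let $\chi_1,\dots,\chi_J$ be its piecewise linear hat functions, extended as constants on each side of $[-K,K]$. We claim that, for $|a|\le\theta$ and all $t$,
$$\Big|n_i(a,t)-\sum_jn_i(0,s_j)\chi_j(t)\Big|\le C\chi_0(t),$$
with $K$ and $\chi_0$ chosen as follows.

- In case (a), take $K=1/\theta$ and $\chi_0(t)=\theta+\min(1,\theta|t|)$.
- In cases (b) and (c), take $\chi_0=\theta$. Take $K$ so large that $\rho$ oscillates by at most $\theta$ on each of $[K-M-1,\infty)$ and $(-\infty,-K+M+1]$.

For $|t|\le K$ the claim follows from the Lipschitz bound. For $|t|>K$ it follows from boundedness in case (a), and from the choice of $K$ otherwise. Therefore
$$\Big|\sum_i\xi_in_i(a_i,t_i)\gamma(t_i)\Big|\le C\sum_i(\chi_0\gamma)(t_i)+C\Big|\sum_i(|\xi_i|-\mathbb E|\xi_i|)(\chi_0\gamma)(t_i)\Big|+\sum_{j=1}^J\Big|\sum_i\xi_in_i(0,s_j)(\chi_j\gamma)(t_i)\Big|.$$

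The first term is at most $C\theta\,\Omega(u)$; in case (a) this uses $(\chi_0\gamma)(t)\le2\theta t^2$. Fix $\theta$ so that it is at most $m\Omega(u)$. This also fixes $K$ and $J$.

Each of $\chi_0,\dots,\chi_J$ is bounded, Lipschitz and constant on each side of $[-K,K]$. Hence $|(\chi_j\gamma)'(t)|\le C\gamma'(|t|)$. After rescaling, Lemma 2 applies to each of the remaining $J+1$ sums. With $\delta$ a small enough constant, they total at most $m\Gamma(u)\le m\Omega(u)$. ∎

Next define the scoring step from $z_0$:
$$H=\lambda I+\sum_ig_i'(0)w_iw_i^\top,\qquad v=H^{-1}\sum_jr_j(0)\xi_jw_j. \tag{10}$$
By Appendix A, $cG\preceq H\preceq CG$.

**Lemma 4.** *Let $\Delta$ be any number with $\Delta\ge h^2l$, let $\varepsilon>0$ be sufficiently small, and suppose $p=\varepsilon\Delta^{-1/10}\ge10$. With probability at least $1-3e^{-p}$,*
$$\|Wv\|_\infty\le C\varepsilon,\qquad\sqrt h\,\|\nabla F(z_0+v)-\lambda z_0\|_{G^{-1}}\le C\varepsilon .$$

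*Proof.* For martingale differences $X_j$ in a Hilbert space and $p\ge2$, the square function inequality of Burkholder (1988), followed by Minkowski's inequality, gives
$$\Big\|\sum_jX_j\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_j\|X_j\|^2\Big)^{1/2}\Big\|_{L^p}\le p\Big(\sum_j\|X_j\|_{L^p}^2\Big)^{1/2}. \tag{11}$$
We also have $\|\xi_j\|_{L^p}\le Cp$.

Let $P=WH^{-1}W^\top$. Then $P_{ii}\le Ch_i$ and $\sum_jP_{ij}^2=\|WH^{-1}w_i\|^2\le Ch_i$. Put $a=Wv$, so that $a_i=\sum_jP_{ij}r_j(0)\xi_j$. By (11), $\|a_i\|_{L^q}\le Cq^2\sqrt{h_i}$ for all $q\ge2$. Since $p\ge10$ and $\sum_ih_i^5\le h^4l\le\Delta^2$,
$$\big\|\max_i|a_i|\big\|_{L^p}\le Cp^2\Big(\sum_ih_i^5\Big)^{1/10}\le C\varepsilon^2. \tag{12}$$

By (3) and (10),
$$\nabla F(z_0+v)-\lambda z_0=W^\top e-V,\qquad V=\sum_ir_i'(0)\xi_ia_iw_i,$$
where
$$e_i=g_i(a_i)-g_i'(0)a_i-\xi_i\big(r_i(a_i)-r_i(0)-r_i'(0)a_i\big).$$
If $\|a\|_\infty\le1$, then $|e_i|\le C\bar e_i$ with $\bar e_i=(1+|\xi_i|)a_i^2$. Hölder's inequality gives $\|\bar e_i\|_{L^p}\le Cp^5h_i$. Hence
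$$\big\|\,\|\bar e\|\,\big\|_{L^p}\le Cp^5\Big(\sum_ih_i^2\Big)^{1/2}\le Cp^5\sqrt{hl}. \tag{13}$$

Write $V=\sum_{i,j}c_{ij}\xi_i\xi_j$ with $c_{ij}=r_i'(0)r_j(0)P_{ij}w_i$. Then
$$\sum_{i,j}\|c_{ij}\|_{G^{-1}}^2\le C\sum_ih_i^2\le Chl .$$
The diagonal part of $V$ is $W^\top$ applied to a vector with entries bounded by $Ch_i\xi_i^2$, so it is controlled by (5) and Minkowski's inequality. The off-diagonal part is $\sum_i\xi_i\sum_{j<i}(c_{ij}+c_{ji})\xi_j$, to which we apply (11) twice. Together these give
$$\big\|\,\|V\|_{G^{-1}}\big\|_{L^p}\le Cp^4\sqrt{hl}. \tag{14}$$

A random variable exceeds $\exp(1)$ times its $L^p$ norm with probability at most $\exp(-p)$. Apply this to (12), (13) and (14). For small $\varepsilon$, the first of these bounds ensures $\|a\|_\infty\le1$. The lemma now follows from (5) and $p^5h\sqrt l\le\varepsilon^5$. ∎

*Proof of Theorem 2.* Take $\theta,m$ from Lemma 3, and note that $\sqrt h\,\|\lambda z_0\|_{G^{-1}}\le\sqrt\Delta$. Fix $\varepsilon$ small in terms of $\theta$ and $m$. We may assume that $\Delta$ is below any given constant, since otherwise the claim is vacuous for large $C$.

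As $1/h\ge\Delta^{-1/2}$, Lemmas 3 and 4 hold together with the stated probability. On that event, $\tilde z=z_0+v$ satisfies
$$\|W(\tilde z-z_0)\|_\infty\le\theta/2,\qquad\sqrt h\,\|\nabla F(\tilde z)\|_{G^{-1}}<m\theta/2 .$$
If $\sqrt h\|u\|_G=\theta/2$, then Lemma 3 and (6) give
$$h\langle\nabla F(\tilde z+u),u\rangle\ge m\gamma(\theta/2)-\frac\theta2\sqrt h\,\|\nabla F(\tilde z)\|_{G^{-1}}>0 .$$
A minimiser $z^*$ of $F$ on the ellipsoid $\{\tilde z+u:\sqrt h\|u\|_G\le\theta/2\}$ is therefore interior, and so stationary. By (5), $\|W(z^*-z_0)\|_\infty\le\theta$.

Lemma 3 now applies at $z^*$. For every $u\in\mathbb R^l$,
$$\langle\nabla F(z^*+u),u\rangle\ge m\Gamma(u)\ge m\lambda\|u\|^2. \tag{15}$$
Thus there is no other stationary point, and $F$ increases strictly along every ray from $z^*$. This proves part 1. For small $u$ we have $\Gamma(u)=\|u\|_G^2$, so letting $u\to0$ in (15) proves part 2. Along $\dot z=-\nabla F(z)/\lambda$, (15) gives $\frac d{dt}\|z-z^*\|^2\le-2m\|z-z^*\|^2$, which proves part 3. ∎

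### C.3 Proof of Theorem 3

**Choice of constants.** Let $g_b(t)=\rho(b+t)(R(b+t)-R(b))$, and pick $\eta$ with $\rho'(\eta)\ne0$. Since $R$ maps onto $\mathbb R$, there is $b_0$ with
$$g_{b_0}'(\eta-b_0)=\rho(\eta)^2+\rho'(\eta)(R(\eta)-R(b_0))<0 .$$
Hence there are $a_1<a_2$, a small $c_1>0$ and some $c_2\ne0$ such that
$$\Psi(t)=g_{b_0}(t)+c_1t+c_2$$
satisfies $\Psi(a_1)>0>\Psi(a_2)$. As $g_{b_0}(t)$ has the sign of $t$, there are also $a_0<a_1$ and $a_3>a_2$ with $\Psi(a_0)<0<\Psi(a_3)$.

The function $\rho'/\rho$ is not constant, because $\rho$ is bounded and not constant. Choose $b_1,b_2$ at which it takes different values. With $r_k=\rho(b_k)$ and $s_k=\rho'(b_k)$, put
$$S=r_1^2+r_2^2,\qquad\beta_1=\frac{r_1^2r_2^2}S>0,\qquad\beta_2=\frac{r_1^2r_2^2}{2S^2}\Big(\frac{s_1}{r_1}-\frac{s_2}{r_2}\Big)\ne0 .$$

**The weights.** Let $q=l-1$ and $\omega=\pm\sqrt{c_1/(\beta_1q)}$, with the sign chosen so that $\omega\beta_2/c_2>0$. Let $n=\lceil\omega q\beta_2/c_2\rceil$. Then $n$ is asymptotic to a constant multiple of $\sqrt q$, and $\omega=O(1/n)$.

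Write the latent as $z=(x_0,\dots,x_q)$. Use $n$ copies of each of the preactivations
$$b_0+x_0,\qquad b_1+x_j+\omega x_0,\qquad b_2+x_j\qquad(1\le j\le q).$$
Then $d=n(2q+1)\sim c_*l^{3/2}$ and $W^\top W\succeq nI\succeq\frac d{2l}I$. For large $l$, also $\|w_i\|^2\le2$. So $W$ is $\alpha$-regular with $\alpha=\min(\lambda,1/\lambda)/2$.

**The fixed point equations.** The average noises $e_0,e_{1j},e_{2j}$ of these groups are independent $\mathcal N(0,1/n)$ variables. Put $U_k(t,e)=g_{b_k}(t)-e\rho(b_k+t)$. After division by $n$, the equation $\nabla F=0$ reads
$$U_1(x_j+\omega x_0,e_{1j})+U_2(x_j,e_{2j})+\lambda x_j/n=0\qquad(1\le j\le q), \tag{16}$$
$$U_0(x_0,e_0)+\omega\sum_{j=1}^qU_1(x_j+\omega x_0,e_{1j})+\lambda x_0/n=0. \tag{17}$$

Let $\nu=n^{-1/2}\log n$. Since $q=O(n^2)$, all the average noises are bounded by $\nu$ with probability tending to one. We work on this event. All estimates below are uniform in $j$ and in $x_0\in[a_0,a_3]$.

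The left side of (16) is $O(\nu)$ at $x_j=0$. For large $n$, its derivative in $x_j$ is at least $S/2$ on a fixed neighbourhood of $0$. It therefore has a unique root $x_j(x_0)=O(\nu)$ there, and this root is continuous in $x_0$.

For $t,e=O(\nu)$ and $k=1,2$, Taylor's theorem gives
$$U_k(t,e)=r_k^2t-r_ke+\pi_k(t,e)+O(\nu^3),\qquad\pi_k(t,e)=\tfrac32r_ks_kt^2-s_kte .$$
Since $\omega x_0=O(\nu^2)$, (16) yields $x_j=\bar x_j+O(\nu^2)$, where $\bar x_j=(r_1e_{1j}+r_2e_{2j})/S$. It also yields $U_1+U_2=O(\nu^3)$. Hence, at the root,
$$U_1=\frac{r_2^2U_1-r_1^2U_2}S+O(\nu^3)=\beta_1\omega x_0+\zeta_j+O(\nu^3),$$
where
$$\zeta_j=\frac{r_2^2\big(\pi_1(\bar x_j,e_{1j})-r_1e_{1j}\big)-r_1^2\big(\pi_2(\bar x_j,e_{2j})-r_2e_{2j}\big)}S .$$

**Accumulation of the bias.** Under the unconditioned law, the $\zeta_j$ are i.i.d. with variance $O(1/n)$. From $\mathbb E\bar x_j^2=1/(nS)$ and $\mathbb E\bar x_je_{kj}=r_k/(nS)$, we get
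$$\mathbb E\pi_k(\bar x_j,e_{kj})=\frac{r_ks_k}{2nS},\qquad\mathbb E\zeta_j=\frac{\beta_2}n .$$
Thus $\omega\sum_j\zeta_j$ has mean $\omega q\beta_2/n\to c_2$ and variance $O(1/n)$. Also $\beta_1\omega^2q=c_1$ and $\omega q\nu^3\to0$.

After substituting $x_j(x_0)$, the left side of (17) therefore converges in probability to $\Psi(x_0)$, uniformly on $[a_0,a_3]$. With probability tending to one it has a zero in each of $(a_0,a_1)$, $(a_1,a_2)$ and $(a_2,a_3)$. These zeros give three distinct fixed points. ∎

## Appendix D: Deep PED

We prove Theorem 4, and may assume that every $\Delta_k$ is below a small constant. Then $\|G_k^{-1}\|_2<1$, so $W_k$ has full column rank and $d_k\le d_{k-1}$. Taking the trace of $G_{k+1}^{-1}G_{k+1}$ gives $1\le d_{k+1}\le\bar h_{k+1}(d_k+d_{k+1})\le2\bar h_{k+1}d_k$. Hence
$$\bar h_k^2/\bar h_{k+1}\le2\Delta_k. \tag{18}$$

Let $F_k$ be the shallow objective with $\lambda=1$, parameters $W_k,B_k$ and observation $Z_{k-1}$. Writing $\eta_k=W_kz_k+B_k$, we have
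$$\nabla_kE(z)=\nabla F_k(z_k)-R(\eta_{k+1})-W_k^\top\big(\rho(\eta_k)\odot(z_{k-1}-Z_{k-1})\big). \tag{19}$$
The second term is absent for $k=L$, and the third vanishes for $k=1$.

Conditionally on $Z_k,\dots,Z_L$, Lemmas 3 and 4 apply to $F_k$ in case (a), with true latent $Z_k$, leverage bound $\bar h_k$ and $\Delta=\Delta_k$. We work on the intersection of these events over $k$.

**Monotonicity near the truth.** Call $z$ *close* if $\|W_k(z_k-Z_k)\|_\infty\le\theta$ and $\|z_k-Z_k\|_\infty\le\theta$ for all $k$. Set $u_0=0$ and omit terms with index $L+1$. For close $z$ and any $u$, (19) and Lemma 3 give
$$\langle\nabla_kE(z+u)-\nabla_kE(z),u_k\rangle\ge(m-C\theta)\|u_k\|_{G_k}^2-C\|u_k\|\|W_{k+1}u_{k+1}\|-C\|W_ku_k\|\|u_{k-1}\|. \tag{20}$$
Decrease $\theta$ so that $C\theta\le m/2$. Since $\|u_k\|\le\sqrt{\bar h_k}\|u_k\|_{G_k}$, summing over $k$ gives
$$\langle\nabla E(z+u)-\nabla E(z),u\rangle\ge\frac m4\sum_k\|u_k\|_{G_k}^2. \tag{21}$$

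Now put $x_k=\sqrt{\bar h_k}\|u_k\|_{G_k}$, which bounds both $\|u_k\|$ and $\|W_ku_k\|_\infty$. By (18), $\bar h_k$ times the right side of (20) is at least
$$\tfrac m2x_k^2-C\Delta_k^{1/4}x_k(x_{k-1}+x_{k+1}).$$
Choosing $k$ with $x_k$ maximal and applying Cauchy–Schwarz, we obtain
$$\max_k\sqrt{\bar h_k}\,\|\nabla_kE(z+u)-\nabla_kE(z)\|_{G_k^{-1}}\ge\frac m4\max_kx_k. \tag{22}$$

**An approximate fixed point.** Let $v_k$ be the step (10) for $F_k$. Put $\tilde z_k=Z_k+v_k$ and $\tilde\eta_k=W_k\tilde z_k+B_k$. Conditionally on $Z_k,\dots,Z_L$, the vector $\tilde\eta_{k+1}$ is fixed, while $v_k$ is centred Gaussian with covariance at most $CG_k^{-1}\preceq C\bar h_kI$. We require the three bounds
$$\|v_k\|_\infty\le\varepsilon,\qquad\bar h_k\|\xi_{k+1}\|\le\varepsilon,\qquad\sqrt{\bar h_{k+1}}\,\big\|W_{k+1}^\top(\rho(\tilde\eta_{k+1})\odot v_k)\big\|_{G_{k+1}^{-1}}\le\varepsilon, \tag{23}$$
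the last for $k<L$ only.

The first fails with probability at most $2d_ke^{-c\varepsilon^2/\bar h_k}$, where $d_k\le\bar h_k^{-2}$. The other two concern norms of conditionally centred Gaussian vectors. Their mean squares are, respectively, $\Delta_k$ and at most
$$C\bar h_k\bar h_{k+1}d_{k+1}\le C(\Delta_k+\Delta_{k+1}).$$
A centred Gaussian vector $X$ satisfies $\mathbb P(\|X\|>\varepsilon)\le2\exp(-\varepsilon^2/(4\mathbb E\|X\|^2))$. For fixed $\varepsilon$, all these failure probabilities therefore fit within the bound in the theorem.

By (19),
$$\nabla_kE(\tilde z)=\big[\nabla F_k(\tilde z_k)-Z_k\big]+\big[Z_k-R(\tilde\eta_{k+1})\big]-W_k^\top\big(\rho(\tilde\eta_k)\odot v_{k-1}\big).$$
Lemma 4 controls the first bracket. It also shows that the second is $\xi_{k+1}$ plus a vector with entries $O(\varepsilon)$. Using $\sqrt{\bar h_k}\|\cdot\|_{G_k^{-1}}\le\bar h_k\|\cdot\|$ and (23), we get
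$$\sqrt{\bar h_k}\,\|\nabla_kE(\tilde z)\|_{G_k^{-1}}\le C\varepsilon\quad\text{for all }k .$$

**Uniqueness and the Hessian.** The function $E$ is coercive, because a bound on $E$ bounds $z_L,z_{L-1},\dots,z_1$ in turn. Let $z^*=\tilde z+u$ be a global minimiser.

For small $\varepsilon$, the point $\tilde z$ is close, so (22) gives $\max_kx_k\le C\varepsilon$. Fixing $\varepsilon$ small in terms of $\theta$, we conclude that $z^*$ is close too. Applying (21) at $z^*$ shows that $E$ has no other stationary point. Letting $u\to0$ in (21) gives
$$\nabla^2E(z^*)\succeq\frac m4\operatorname{diag}(G_1,\dots,G_L).$$
Renaming $m/4$ as $m$ completes the proof. ∎
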